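# Single-Pass Computation of Extreme Singular Subspaces with Error Governed by the Spread of the Remaining Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

The low-rank incremental SVD computes the $k$ dominant singular triplets of an $m\times n$ matrix, $m\ge n$, exactly in one pass if the remaining singular values are equal. This paper shows that the spread $\Delta=\sigma_{k+1}^2-\sigma_n^2$ governs the accuracy of a single pass in general. We describe a randomized incremental method that stores $O(mk\log^3 n)$ numbers and is given no spectral information. In exact arithmetic, for every matrix and every fixed column order, it computes the $k$ largest squared singular values to within $O(\Delta\log^2 n)$ with probability at least $1-1/n$. Corresponding bounds hold for the singular vectors and the spectral norm residual. The same method computes the $k$ smallest singular values and their right singular vectors, with $\Delta=\sigma_1^2-\sigma_{n-k}^2$. We also prove a lower bound for every prescribed spectrum whose extreme singular value is simple. It shows that the bound for the extreme right singular vector is optimal among incremental methods, up to polylogarithmic factors in the error and the storage. In particular, for ranks below $n/2$, equality of the remaining singular values is necessary for exactness in one pass.

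*Keywords:* singular value decomposition, incremental SVD, low-rank-plus-shift structure, smallest singular values, triangular truncation, pass-efficient linear algebra

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$. Many applications need only the $k\ll n$ singular triplets at one end of the spectrum. Principal component analysis and model reduction use the largest, while the detection of near dependencies among columns uses the smallest. When the columns come from a simulation or a sensor, it may be possible to read each of them only once.

*Low-rank incremental methods* [1, 2, 3, 4] are designed for this situation. They append each new column to a rank-$k$ factorization and truncate the result to rank $k$. They are often accurate, but they can miss a dominant direction completely [8]. Single-pass sketching methods [7, 9, 10] have worst-case guarantees, but these involve the total energy $\sum_{j>k}\sigma_j^2$ of the trailing spectrum.

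There is one case in which incremental methods do far better than such bounds suggest. If $\sigma_{k+1}=\dots=\sigma_n$, then one pass is exact, however large the common value is [1, 5, 6]. Baker, Gallivan and Van Dooren [1] single out this phenomenon for further study. They also ask which *a priori* properties of $A$ control the behavior of the method, and they propose using it to track the smallest singular values.

To treat both ends of the spectrum together, let $G=A^TA$ when the largest singular values are wanted and $G=-A^TA$ when the smallest are wanted. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $G$, with orthonormal eigenvectors $v_1,\dots,v_n$. The *spread* of the remaining spectrum is
$$\Delta=\lambda_{k+1}-\lambda_n .$$
It equals $\sigma_{k+1}^2-\sigma_n^2$ in the first case and $\sigma_1^2-\sigma_{n-k}^2$ in the second.

This paper describes a randomized single-pass method that stores $O(mk\log^3n)$ numbers and returns an orthonormal $V\in\mathbb R^{n\times k}$ together with $AV$. In exact arithmetic, with probability at least $1-1/n$, the basis $V$ and its Ritz values $\theta_i$ satisfy
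$$0\le\lambda_i-\theta_i\le C\Delta\log^2n,\qquad (\lambda_i-\lambda_n)\sin^2\angle(v_i,V)\le C\Delta\log^2n\qquad(i\le k).$$
No gap, bound on the condition number, or statistical model is assumed. Conversely, fix any spectrum with $\lambda_1>\lambda_2$, and any incremental method that retains at most $s\le n/4$ right vectors. We show that on some matrix with this spectrum,
$$(\lambda_1-\lambda_n)\,\mathbb E\sin^2\angle(v_1,V)\ge\tfrac12(\lambda_{2s}-\lambda_n).$$
We also give a version of this bound for arbitrary single-pass algorithms with a limited number of bits.

Section 2 presents the method and reviews previous work. Section 3 relates it to a power iteration on a triangular matrix. Section 4 proves the upper and lower bounds, and Section 5 applies them to particular spectra. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C$ and $c$ denote positive absolute constants.

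## 2. A Cascaded Low-Rank Incremental SVD

The method passes the vectors discarded by one incremental process to another. Section 2.1 introduces the error measure and the building block. Section 2.2 assembles the method, and Section 2.3 discusses its cost and its predecessors.

### 2.1. A Generic Stage

Put $H=G-\lambda_nI\succeq0$. This matrix is used only in the analysis. For an orthonormal $V\in\mathbb R^{n\times k}$, $k<n$, define
$$\varepsilon(V)=\|H^{1/2}(I-VV^T)\|^2 .\tag{1}$$
The smallest possible value of $\varepsilon(V)$ is $\Delta$. This quantity controls the usual measures of accuracy.

**Lemma 1.** *Let $\theta_1\ge\dots\ge\theta_k$ be the eigenvalues of $V^TGV$, and let $\varepsilon=\varepsilon(V)$. For $i\le k$,*
$$0\le\lambda_i-\theta_i\le\varepsilon,\qquad(\lambda_i-\lambda_n)\sin^2\angle(v_i,V)\le\varepsilon .$$
*If $G=A^TA$ and $Av_i=\sigma_iu_i$ with $\|u_i\|=1$, then also*
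$$\|A-AVV^T\|^2=\sigma_n^2+\varepsilon,\qquad \sigma_i\sin\angle(u_i,AV)\le(\sigma_n^2+\varepsilon)^{1/2}\sin\angle(v_i,V).$$

*Proof.* Let $P=I-VV^T$. The numbers $\theta_i-\lambda_n$ are the $k$ largest eigenvalues of
$$H^{1/2}VV^TH^{1/2}=H-H^{1/2}PH^{1/2}.$$
The subtracted matrix is positive semidefinite with norm $\varepsilon$, which gives the first claim. The second follows on compressing $(\lambda_i-\lambda_n)v_iv_i^T\preceq H$ by $P$. The third follows from $PA^TAP=\sigma_n^2P+PHP$. For the last, note that $\sigma_iu_i-AVV^Tv_i=(AP)(Pv_i)$. □

A *stage* receives orthonormal vectors $d_1,d_2,\ldots\in\mathbb R^n$ one at a time. It appends each to a basis $W$, may multiply $W$ on the right by an orthogonal matrix, and *releases* the last column whenever its capacity is exceeded. Every vector $w$ is carried together with its image $Aw$, and both undergo the same transformations. Products $w^TGw'$ are therefore available without further access to $A$.

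At all times, the retained and released vectors together form an orthonormal basis for the span of the received vectors. The released vectors can thus be the input of another stage. The classical method with single-column updates is the following stage, applied to the coordinate vectors $e_1,\dots,e_n$; see [1, Section 3].

**Algorithm 1.** Truncation stage.

> **Input:** orthonormal vectors $d_t$ with their images; capacity $k$.
>
> For each $t$:
> 1. Append $d_t$ to $W$.
> 2. If $W$ has $k+1$ columns, reflect $W$ so that its last column is a Ritz vector of $G$ with smallest Ritz value, and release that column.

By Cauchy interlacing, every vector $d$ released by Algorithm 1 satisfies
$$d^THd\le\Delta .\tag{2}$$
Taking a trace shows that the classical method has $\varepsilon\le(n-k)\Delta$. This explains its exactness when $\Delta=0$.

A factor of order $n-k$ can occur. Take $k$ orthogonal columns of squared norm $2$, followed by $n-k\ge2$ copies of a unit vector orthogonal to them. Every copy is discarded, so $\varepsilon=n-k$ while $\Delta=2$. Examples of this type appear in [8].

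### 2.2. The Cascaded Method

In this example many small discarded vectors add up to a large one. A second kind of stage collects such contributions.

**Algorithm 2.** Triangular power stage.

> **Input:** orthonormal vectors $d_t$ with their images; capacity $p$; degree $q$.
>
> Set $Y_0=\dots=Y_{q-1}=0\in\mathbb R^{m\times p}$, and let $W$ and $R$ be empty. For each $t$:
> 1. Draw $x_0\sim N(0,I_p)$, and set $x_j=Y_{j-1}^T(Ad_t)$ for $j=1,\dots,q$.
> 2. Update $Y_j\leftarrow Y_j+(Ad_t)x_j^T$ for $j=0,\dots,q-1$.
> 3. Append the column $d_t$ to $W$ and the row $x_q^T$ to $R$.
> 4. Find a product $U$ of Givens rotations that makes $U^TR$ upper trapezoidal. Set $W\leftarrow WU$ and $R\leftarrow U^TR$.
> 5. If $W$ has $p+1$ columns, release the last one and delete the last row of $R$, which is zero.

Let $D=[d_1\ d_2\ \cdots]$ contain the whole input, and let $\Omega$ be the Gaussian matrix whose rows are the successive $x_0^T$. Let $L$ be the strictly lower triangular part of $B=D^THD$. Since $D^TD=I$, the matrix $L$ is also the strictly lower triangular part of $D^TGD$. Thus *the unknown shift $\lambda_n$ does not appear in $L$*.

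Steps 1 and 2 compute the rows of $\pm L^j\Omega$ for $j\le q$. Steps 4 and 5 preserve the product $WR$. At termination,
$$WR=\pm DL^q\Omega .\tag{3}$$
Every vector in the span of the released vectors therefore has the form $Dy$ with $y\perp\operatorname{range}(L^q\Omega)$.

**Algorithm 3.** Cascaded incremental SVD.

> **Input:** the columns of $A$; rank $k<n$; degree $q\ge1$; the sign of $G$.
> 1. Set $r=8000\,qk$, $p=2r+1$ and $h=\lceil\log_2n\rceil$.
> 2. Connect $h$ levels in series. Each level is Algorithm 1 followed by Algorithm 2, with independent random numbers.
> 3. Feed $e_1,\dots,e_n$, whose images are the columns of $A$, to the first level. Discard the vectors released by the last level.
> 4. Let $V$ contain the Ritz vectors for the $k$ largest Ritz values of $G$ on the span of all retained vectors.
>
> **Cost:** one pass through $A$, $O(mkq^2\log n)$ storage, $O((mkq^2+k^3)\,n\log n)$ flops.
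>
> **Output:** $V$ and $AV$.

### 2.3. Implementation and Previous Work

Algorithm 1 costs $O(mk+k^3)$ flops per vector, where a symmetric eigenproblem of order $k+1$ is treated as solved exactly in $O(k^3)$ operations. Algorithm 2 needs $O(mpq)$ storage and $O(mpq)$ flops per vector. Each stage receives at most $n$ vectors. The final Rayleigh–Ritz step involves at most $\min\{n,h(k+p)\}$ vectors and fits within the stated cost. We have not optimized the constants.

In [4], Chahlaoui, Gallivan and Van Dooren bound the error of the classical method in terms of the discarded singular values. In the worst case the bound grows with the number of columns. In [1], Baker, Gallivan and Van Dooren identify the method with a sequence of Rayleigh–Ritz steps for $A^TA$. Our stages build on this view and on their orthogonal splitting into retained and discarded data. Related rank-one recurrences are used in incremental condition and norm estimation [14, 15].

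In [5, 6], Zha, Simon and Zhang show that truncating blocks of columns loses nothing when $A^TA$ is a low-rank positive semidefinite matrix plus a shift. Perturbations of this structure are studied in [6]. We know of no earlier single-pass bound in which the spread is multiplied by only a polylogarithmic factor.

In [7], Ghashami, Liberty, Phillips and Woodruff analyze Frequent Directions. With $s$ stored vectors, its covariance error is at most $(s-k)^{-1}\sum_{j>k}\sigma_j^2$. Bounds for randomized single-pass sketches [9, 10] involve the same sum. The power scheme in [9] reduces its influence by making additional passes.

In [11], Price and Xun show that a variant of Oja's iteration approximates the dominant left singular vector in nearly linear memory, for any column order, once $\sigma_1^2/\sigma_2^2$ exceeds a multiple of $\log m\log n$. Kacham and Woodruff [12] refine this condition and treat random orders. These results concern $k=1$ and depend on the size of $\sigma_2$ rather than on the spread. For recent results on stochastic streams, see [13].

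In [16], Kong and Valiant use powers of the strictly triangular part of a Gram matrix to estimate spectral moments from independent samples. In [17], Oswald and Zhou use triangular truncation to analyze Kaczmarz sweeps. The energy identity in Lemma 2 below is of the kind familiar from the theory of such sweeps.

## 3. Relationship to the Power Method

By (3), Algorithm 2 is a randomized range finder for $L^q$. The usual power method would use $B^q$, which requires repeated passes. The matrix $L$ is nilpotent, so its eigenvalues carry no information about $B$. This section shows that its powers are nevertheless an adequate substitute.

Define
$$\Delta_q=\max\Big\{\Delta,\ \Big(\frac1k\sum_{j>k}(\lambda_j-\lambda_n)^{2q}\Big)^{1/(2q)}\Big\}.\tag{4}$$
Assume in this section that $\Delta>0$ and that the columns of $D$ were released by a truncation stage. By (2) and Cauchy interlacing, $B=D^THD$ satisfies
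$$B\succeq0,\qquad B_{tt}\le\Delta\ \text{ for all }t,\qquad\sum_{j>k}\lambda_j(B)^{2q}\le k\Delta_q^{2q}.\tag{5}$$
Write $\Lambda=\|B\|$. The first lemma shows that a vector nearly annihilated by $(L^T)^q$ has a reduced Rayleigh quotient.

**Lemma 2.** *For every unit vector $y$,*
$$y^TBy\le\frac\Lambda4+4q\Delta+8q\,\|(L^T)^qy\|^{1/q}.$$

*Proof.* Put $\xi=\|(L^T)^qy\|^{1/q}$ and $\tau=2\Delta+4\xi$. Define
$$M=L^T+\tau I,\qquad\Phi=L^TM^{-1}=I-\tau M^{-1}.$$
For any $z$, let $x=M^{-1}z$. Since $L+L^T=B-\operatorname{diag}B$ and $\operatorname{diag}B\preceq(\tau/2)I$,
$$\|z\|^2=\|L^Tx\|^2+\tau x^T(L+L^T)x+\tau^2\|x\|^2\ge\|\Phi z\|^2+\tau x^TBx+\tfrac12\tau^2\|x\|^2 .$$
As $z-\Phi z=\tau x$, this gives
$$\|M^{-1}\|\le\sqrt2/\tau,\qquad\|B^{1/2}(z-\Phi z)\|^2\le\tau\big(\|z\|^2-\|\Phi z\|^2\big).$$
Apply the second inequality to $z=\Phi^jy$ for $j=0,\dots,q-1$. The right-hand sides telescope, so the triangle and Cauchy–Schwarz inequalities yield
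$$\|B^{1/2}(y-\Phi^qy)\|\le\sqrt{q\tau}.$$
Moreover, $\Phi^qy=M^{-q}(L^T)^qy$, so $\|\Phi^qy\|^2\le(\sqrt2\,\xi/\tau)^{2q}\le1/8$. Hence
$$y^TBy\le2\|B^{1/2}(y-\Phi^qy)\|^2+2\|B^{1/2}\Phi^qy\|^2\le2q\tau+\Lambda/4 .\qquad\square$$

Next we show that $L^q$ is close to a matrix of low rank. We use two classical facts.

* **Triangular truncation** (Matsaev; see [18, Chapter III]). There is an absolute constant $c_0\ge1$ such that, for $a\ge2$, the strictly lower triangular part of any square matrix $X$ has Schatten $a$-norm at most $c_0a$ times that of $X$.
* **Horn's inequalities** [19, Section 3.3]. For every $i$, $\prod_{j\le i}\sigma_j(L^q)\le\prod_{j\le i}\sigma_j(L)^q$. Consequently $\sum_jf(\sigma_j(L^q))\le\sum_jf(\sigma_j(L)^q)$ whenever $f$ is continuous and increasing on $[0,\infty)$ and $t\mapsto f(e^t)$ is convex.

**Lemma 3.** *Let $r\ge k$ be an integer and $\rho=k\Lambda/r+2c_0q\Delta_q$. Then*
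$$\sigma_{r+1}(L^q)\le(2e^3\rho)^q,\qquad\sum_{j>r}\sigma_j(L^q)^2\le r\,(2e^3\rho)^{2q}.$$

*Proof.* Split the eigendecomposition of $B$ as $B_1+B_2$, where $B_1$ contains the $k$ largest eigenvalues. Let $L_1$ and $L_2$ be the strictly lower triangular parts of $B_1$ and $B_2$. By (5) and the triangular truncation bound,
$$\sum_j\big(\sigma_j(L_2)/\rho\big)^{2q}\le k.\tag{6}$$

For $L_1$ we use a determinant. Put $K=L_1^TL_1/\rho^2$ and $E=I-\operatorname{diag}(B_1)/\rho$. Since $0\preceq B_1\preceq B$ and $\rho\ge2\Delta$, we have $\frac12I\preceq E\preceq I$. Also
$$(I+L_1/\rho)^T(I+L_1/\rho)=E+K+B_1/\rho\succeq E+K .$$
The left-hand side has determinant one. Therefore
$$1\ge\det(E+K)=\det E\,\det(I+K^{1/2}E^{-1}K^{1/2})\ge\det E\,\det(I+K).$$
Using $-\ln(1-x)\le2x$ on $[0,\frac12]$, we obtain
$$\sum_j\ln\big(1+\sigma_j(L_1)^2/\rho^2\big)\le\frac{2\operatorname{trace}B_1}\rho\le\frac{2k\Lambda}\rho\le2r.\tag{7}$$

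Let $g(x)=\ln(1+x^{2q})$. Then $g(x)\le q\ln(1+x^2)$ and $g(x)\le x^{2q}$. Weyl's inequality gives
$$\sigma_{2j}(L)\le\sigma_{2j-1}(L)\le2\max\{\sigma_j(L_1),\sigma_j(L_2)\}.$$
Combining this with (6) and (7),
$$\sum_jg\Big(\frac{\sigma_j(L)}{2\rho}\Big)\le2\sum_jg\Big(\frac{\sigma_j(L_1)}\rho\Big)+2\sum_jg\Big(\frac{\sigma_j(L_2)}\rho\Big)\le4qr+2k\le6qr .$$

Now put $a_j=\ln\big(1+\sigma_j(L^q)^2/(2\rho)^{2q}\big)$. Horn's inequalities give $\sum_ja_j\le6qr$. The $a_j$ are nonincreasing, so $a_j\le6q$ for $j>r$. This proves the first claim. By convexity, $e^a-1\le a\,e^{6q}/(6q)$ on $[0,6q]$. Thus $\sum_{j>r}(e^{a_j}-1)\le re^{6q}$, which is the second claim. □

These two lemmas show that a triangular power stage halves the norm of its input, up to an additive term.

**Lemma 4.** *Run Algorithm 2 with $p=2r+1$ and $r=8000\,qk$ on a fixed input satisfying (5). Let $\Lambda'$ be the norm of the compression of $H$ to the span of the released vectors, with $\Lambda'=0$ if there are none. Then, for an absolute constant $C_1$,*
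$$\big(\mathbb E\,\Lambda'^{\,q}\big)^{1/q}\le\tfrac12\Lambda+C_1q^2\Delta_q .$$

*Proof.* If the input has at most $p$ vectors, none is released. Otherwise let $P$ be the orthogonal projector onto $\operatorname{range}(L^q\Omega)$, and put $\xi=\|(I-P)L^q\|^{1/q}$. For a fixed matrix and a standard Gaussian test matrix, [9, Theorem 10.6] with target rank $r$ and oversampling $r+1$ states that
$$\mathbb E\|(I-P)L^q\|\le2\,\sigma_{r+1}(L^q)+\frac{e\sqrt{2r+1}}{r+1}\Big(\sum_{j>r}\sigma_j(L^q)^2\Big)^{1/2}.$$
By Lemma 3, the right-hand side is at most $(2+e\sqrt2)(2e^3\rho)^q\le(250\rho)^q$. Hence $(\mathbb E\,\xi^q)^{1/q}\le250\rho$.

By (3), a unit vector in the released span has the form $Dy$ with $\|y\|=1$ and $Py=0$. Then $\|(L^T)^qy\|\le\xi^q$, so Lemma 2 gives $\Lambda'\le\Lambda/4+4q\Delta+8q\xi$. By Minkowski's inequality,
$$\big(\mathbb E\,\Lambda'^{\,q}\big)^{1/q}\le\frac\Lambda4+4q\Delta+2000\,q\Big(\frac{k\Lambda}r+2c_0q\Delta_q\Big).$$
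The claim follows from the choice of $r$. □

## 4. Accuracy of a Single Pass

### 4.1. An Upper Bound for Every Matrix

**Theorem 1.** *Let $m\ge n>k\ge1$ and $q\ge1$. Fix $A\in\mathbb R^{m\times n}$ and either sign of $G$. In exact arithmetic, the output of Algorithm 3 satisfies*
$$\big(\mathbb E\,\varepsilon(V)^q\big)^{1/q}\le Cq^2\Delta_q .$$
*For $q=\lceil\log_2n\rceil$ the storage is $O(mk\log^3n)$, and*
$$\varepsilon(V)\le C\,(\lambda_{k+1}-\lambda_n)\log^2n$$
*holds both in expectation and with probability at least $1-1/n$.*

*Proof.* Let $\Lambda_\ell$ be the norm of the compression of $H$ to the input of the power stage in level $\ell$. Let $\Lambda_\ell'$ be the corresponding norm for its output. By (2), $\Lambda_1\le n\Delta$. A stage releases a subspace of what it receives, so $\Lambda_{\ell+1}\le\Lambda'_\ell\le\Lambda_\ell$.

If $\Delta=0$, all these numbers vanish. Otherwise, condition on the random numbers of the levels before $\ell$. This fixes the input of the power stage in level $\ell$, and that input satisfies (5). Lemma 4 applies conditionally. Taking expectations and using Minkowski's inequality,
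$$\big(\mathbb E\,\Lambda_\ell'^{\,q}\big)^{1/q}\le\tfrac12\big(\mathbb E\,\Lambda_\ell^q\big)^{1/q}+C_1q^2\Delta_q .$$
Since $2^h\ge n$, induction gives
$$\big(\mathbb E\,\Lambda_h'^{\,q}\big)^{1/q}\le\Delta+2C_1q^2\Delta_q .$$

Write $I-VV^T=P_1+P_2$. Here $P_1$ projects onto the vectors discarded by the last level, and $P_2$ onto the Ritz vectors omitted in step 4. The omitted Ritz values are at most $\lambda_{k+1}$ by interlacing. Therefore
$$\varepsilon(V)=\|H^{1/2}(P_1+P_2)H^{1/2}\|\le\Lambda_h'+\Delta,$$
which proves the first assertion.

For $q=\lceil\log_2n\rceil$ we have $\Delta_q\le n^{1/(2q)}\Delta\le\sqrt2\,\Delta$. The bound in expectation follows from Jensen's inequality. By Markov's inequality, $\varepsilon(V)$ exceeds $2(\mathbb E\,\varepsilon(V)^q)^{1/q}$ with probability at most $2^{-q}\le1/n$. □

Lemma 1 now gives the bounds stated in the introduction.

**Remark 1.** The Rayleigh quotient for $G$ of any vector released by a truncation stage lies in $[\lambda_n,\lambda_{k+1}]$. It therefore approximates each of $\lambda_{k+1},\dots,\lambda_n$ to within $\Delta$. Together with the Ritz values, one pass gives *all* $n$ squared singular values to within $O(\Delta\log^2n)$. The case $\Delta=0$ is the observation made in [1, Section 6].

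### 4.2. A Lower Bound for Every Spectrum

Call a single-pass algorithm an *incremental method of width $s$* if it maintains subspaces $\mathcal W_t\subset\mathbb R^n$ with
$$\mathcal W_0=\{0\},\qquad\mathcal W_t\subset\mathcal W_{t-1}+\operatorname{span}(e_t),\qquad\dim\mathcal W_t\le s,$$
and returns a subspace $V$ of $\mathcal W_n$. The subspace $\mathcal W_t$ may be any measurable function of the first $t$ columns and of random numbers. No limit is placed on precision, computation or auxiliary storage.

The classical method has width $k$, and its variants with blocks of $l$ columns have width at most $k+l$. Algorithm 3 has width at most $h(k+p)=O(kq\log n)$.

The next theorem covers this class, and also arbitrary algorithms with limited memory. In both cases the algorithm may know the singular values in advance.

**Theorem 2.** *Prescribe any $\sigma_1\ge\dots\ge\sigma_n\ge0$, any $m\ge n$, and a sign for $G$. Let $i\le N\le n/2$, and suppose that $\lambda_i$ is simple. For each of the following algorithms there is an $m\times n$ matrix with these singular values on which*
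$$\mathbb E\sin^2\angle(v_i,V)\ge(1-\eta)\,\frac{\lambda_N-\lambda_n}{\lambda_i-\lambda_n}.$$

*(a) Any incremental method of width $s$, with $\eta=s/N$.*

*(b) If $N\le n/4$: any randomized single-pass algorithm that keeps at most $b$ bits between columns and, after the last column, returns a subspace of dimension at most $s$. Here $\eta=6b/(nN)+3s/n$.*

*Proof.* We construct matrices whose first $n'=n-N$ columns contain $N$ indistinguishable directions. Only the last $N$ columns reveal which of them belongs to $v_i$.

Put $\mu=\lambda_N$. Match $\lambda_1,\dots,\lambda_N$ with $\lambda_{n-N+1},\dots,\lambda_n$ so that $\lambda_i$ is matched with $\lambda_n$. Each pair $(\alpha,\beta)$ satisfies $\alpha\ge\mu\ge\beta$ and is the spectrum of
$$\begin{bmatrix}\mu&\sqrt{(\alpha-\mu)(\mu-\beta)}\\ \sqrt{(\alpha-\mu)(\mu-\beta)}&\alpha+\beta-\mu\end{bmatrix}.$$
For the pair $(\lambda_i,\lambda_n)$, the unit eigenvector belonging to $\lambda_i$ has squared first entry
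$$\omega=\frac{\lambda_N-\lambda_n}{\lambda_i-\lambda_n}.$$

For $J\in\{1,\dots,N\}$, form $G_J$ by placing these blocks on the coordinate pairs $(j,n'+j)$, $j\le N$, with the block for $(\lambda_i,\lambda_n)$ at $j=J$. Place $\lambda_{N+1},\dots,\lambda_{n'}$ on the remaining diagonal positions. The leading block of $G_J$ of order $n'$ is diagonal and does not depend on $J$. Blockwise Cholesky factorization gives an upper triangular $T_J$ with $\pm T_J^TT_J=G_J$ whose first $n'$ columns do not depend on $J$.

Choose $J$ uniformly. Independently, choose a Haar distributed orthogonal matrix $O$ of order $n'$, and set
$$A=\begin{bmatrix}T_J\\0\end{bmatrix}\begin{bmatrix}O&0\\0&I_N\end{bmatrix}.$$
This matrix has the prescribed singular values. Its first $n'$ columns depend only on $O$, and its last $N$ columns depend only on $J$.

Let $z_j=O^Te_j$. The first $n'$ entries of $v_i$ form the vector $\pm\sqrt\omega\,z_J$. Suppose that $P$ is the orthogonal projector onto a subspace of $\mathbb R^{n'}$ containing the first $n'$ entries of every vector in $V$. Then
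$$\sin^2\angle(v_i,V)\ge\omega\,\big(1-\|Pz_J\|^2\big).\tag{8}$$
It suffices to choose such a $P$ with $\mathbb E\|Pz_J\|^2\le\eta$, since some fixed matrix then has at least the average error. To prove this bound we may fix the random numbers of the algorithm.

(a) Let $P$ project onto $\mathcal W_{n'}$, which depends only on $O$. The $z_j$ are orthonormal, so $\sum_{j\le N}\|Pz_j\|^2\le s$. Averaging over $J$ gives $\mathbb E\|Pz_J\|^2\le s/N$.

(b) The output is determined by $J$ and by the state $a\in\{0,1\}^b$ after $n'$ columns. That state depends only on $O$. Let $P_{a,J}$ project onto the restriction of the output to the first $n'$ coordinates; its rank is at most $s$. For $X=[x_1\cdots x_N]\in\mathbb R^{n'\times N}$, define the convex function
$$\Psi(X)=\max_a\sum_{j\le N}\|P_{a,j}x_j\|^2 .$$
With $Z=[z_1\cdots z_N]$, we have $\mathbb E\|P_{a,J}z_J\|^2\le\mathbb E\,\Psi(Z)/N$.

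A standard Gaussian $n'\times N$ matrix has a QR factorization $\Gamma=ZR$ in which $R$ is independent of $Z$. The off-diagonal entries of $R$ have mean zero, and $R_{jj}$ is a $\chi$ variable with $n'-j+1$ degrees of freedom. Such a variable has variance at most one, so $(\mathbb ER_{jj})^2\ge n'-j\ge n/2$. Jensen's inequality gives
$$\mathbb E\,\Psi(\Gamma)\ge\mathbb E\,\Psi(Z\,\mathbb ER)\ge\tfrac n2\,\mathbb E\,\Psi(Z).$$
For each fixed $a$, the sum defining $\Psi(\Gamma)$ is a $\chi^2$ variable with at most $Ns$ degrees of freedom. Hence $\mathbb E\,e^{\Psi(\Gamma)/4}\le2^b\,2^{Ns/2}$, and $\mathbb E\,\Psi(\Gamma)\le(4b+2Ns)\ln2$. Consequently
$$\frac{\mathbb E\,\Psi(Z)}N\le\frac{6b}{nN}+\frac{3s}n.\qquad\square$$

Theorems 1 and 2 together determine the best accuracy of an incremental pass, up to polylogarithmic factors in the error and the storage.

**Corollary 1.** *Prescribe singular values and a sign for $G$ such that $\lambda_1>\lambda_2$.*

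*(i) Let $s\le n/4$ and $k=\lfloor cs/\log^3n\rfloor\ge1$. Consider incremental methods of width $s$ that store at most $2ms$ real numbers. Let $\mathcal E_s$ be the infimum, over these methods, of the worst value of $\mathbb E\sin^2\angle(v_1,V)$ on $m\times n$ matrices with the prescribed singular values. Then*
$$\frac12\cdot\frac{\lambda_{2s}-\lambda_n}{\lambda_1-\lambda_n}\ \le\ \mathcal E_s\ \le\ C\log^2n\cdot\frac{\lambda_{k+1}-\lambda_n}{\lambda_1-\lambda_n}.$$

*(ii) Let $1\le s\le n/2-1$. Some incremental method of width $s$ captures $v_1$ exactly, with probability one on every such matrix, if and only if $\lambda_{s+1}=\dots=\lambda_n$.*

*Proof.* For (i), use Theorem 2(a) with $N=2s$, and Theorem 1 with Lemma 1. For small $c$, Algorithm 3 meets the limits on width and storage. In (ii), necessity is Theorem 2(a) with $N=s+1$. For sufficiency, Algorithm 1 with capacity $s$ has $\varepsilon=0$ by (2). □

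**Remark 2.** The integer ranks below $n/2$ include one value not covered by (ii), namely $s=(n-1)/2$ for odd $n$. The conclusion holds there too. Take $\mu=\lambda_{s+1}$, form the $s$ blocks as above, and regard the unmatched eigenvalue $\mu$ as a block of order one. The leading block of order $n'=s+1$ is then $\mu I$, so $J$ can range over all $s+1$ leading coordinates. The proof of Theorem 2(a) applies with $\eta=s/(s+1)$.

**Remark 3.** Since $\lambda_1-\theta_1\ge(\lambda_1-\lambda_2)\sin^2\angle(v_1,V)$, the lower bounds transfer to the leading Ritz value when $\lambda_1-\lambda_2$ is comparable to $\lambda_1-\lambda_n$. Theorem 2(b) takes effect at $N$ of order $b/n$. For $m=O(n)$ and words of polylogarithmic length, this is the number of stored vectors up to polylogarithmic factors. For $m\gg n$, part (b) loses a factor $m/n$ in this index, while part (a) is unaffected.

## 5. Performance on Particular Spectra

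We illustrate the bounds in four situations.

**Tall matrices with noise.** Let $A=S+Z$, where $S$ is any fixed matrix of rank at most $k$, the entries of $Z$ are independent standard Gaussians, and $m\ge4n+k$. Split $\mathbb R^m$ into a $k$-dimensional space containing $\operatorname{range}(S)$ and its orthogonal complement. This writes $A^TA$ as a positive semidefinite matrix of rank at most $k$ plus $Z'^TZ'$, where $Z'$ is a Gaussian $(m-k)\times n$ matrix.

With probability at least $1-2e^{-n/2}$, all singular values of $Z'$ lie within $2\sqrt n$ of $\sqrt{m-k}$ [20]. Then $\Delta\le8\sqrt{mn}$. Except with further probability $1/n$, Theorem 1 gives
$$\|A-AVV^T\|^2\le\sigma_{k+1}^2+C\sqrt{mn}\,\log^2n .$$
Here $\sigma_{k+1}^2\ge(\sqrt{m-k}-2\sqrt n)^2$. If $m/(n\log^4n)\to\infty$, one pass therefore attains the optimal spectral residual up to a factor $1+o(1)$. This holds however the signal is distributed among the columns. By comparison, the trailing energy in the bounds of [7, 9, 10] is of order $m(n-k)$.

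**Slow algebraic decay.** Suppose that $\lambda_j-\lambda_n\le aj^{-\alpha}$ for $j>k$, where $\alpha>0$. With $q=\lceil1/\alpha\rceil$, comparison of the sum in (4) with an integral gives $\Delta_q\le ak^{-\alpha}$. Thus $\mathbb E\,\varepsilon(V)\le Cq^2ak^{-\alpha}$ with $O(mkq^2\log n)$ storage. This error bound is independent of $n$ for every $\alpha>0$.

**Outliers at both ends.** Let the squared singular values be $2,1,\dots,1,0$, with $n$ divisible by four. Theorem 2(a) with $N=n/2$ shows that every incremental method of width $n/4$ has $\mathbb E\sin^2\angle(v_1,V)\ge1/4$ on some such matrix. If the final $0$ is replaced by $1$, width one is exact. The dependence of Theorem 1 on the single value $\sigma_n$ is therefore unavoidable.

**Smallest singular values.** Take $G=-A^TA$, and let $\hat\sigma_1\le\dots\le\hat\sigma_k$ be the singular values of $AV$. With probability at least $1-1/n$,
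$$0\le\hat\sigma_i^2-\sigma_{n+1-i}^2\le C(\sigma_1^2-\sigma_{n-k}^2)\log^2n,\qquad i\le k .$$
One pass thus finds a few near dependencies in a matrix whose other singular values are tightly clustered. Clustering is also necessary. If $\sigma_n$ is simple, every incremental method of width $s\le n/4$ has, on some matrix with the same singular values, an expected squared sine of at least
$$\frac{\sigma_1^2-\sigma_{n+1-2s}^2}{2(\sigma_1^2-\sigma_n^2)}$$
for the right singular vector belonging to $\sigma_n$.

## 6. Concluding Remarks

The exactness of the incremental SVD for equal trailing singular values is the endpoint of a general relation between the spread of the remaining spectrum and the accuracy of one pass. The classical method can lose a factor of order $n$ in this relation. Alternating it with randomized powers of the strictly triangular part of the Gram matrix reduces the factor to $O(\log^2n)$, at either end of the spectrum and without knowledge of the shift. For a simple extreme singular value, the lower bound shows that the spread cannot be replaced by an essentially smaller function of the singular values.

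Several questions remain. We have not determined the best powers of $\log n$ in the error or the storage. Theorem 1 assumes exact arithmetic, and a stable floating point version of Algorithm 2 will have to control the growth of the powers $L^j\Omega$. Finally, the constants in Algorithm 3 were chosen for the proof, and we have not tested the method numerically.
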